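# The Price of Symmetrization: Optimal Prefix Guarantees for Sufficiency–Necessity Search on Submodular Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based visual attribution orders image regions with the score $F(X)=G(X)+G(U)-G(U\setminus X)$, and then judges the ordering by the model response $G$. We study how much of $\max G$ the best prefix can recover in expectation when a randomized search sees only $F$. We assume that $G$ is nonnegative and submodular with $G(\varnothing)=0$. We assume neither monotonicity nor alignment between $F$ and $G$.

With unlimited evaluations, the optimal worst-case ratio is exactly $4/9$. More generally, we determine the optimal ratio under the promise $G(U)\ge\gamma\max G$ for every $\gamma$, and one algorithm attains the whole curve. For $\gamma\ge(6-2\sqrt2)/7\approx0.453$ we also determine the optimal ratio with subexponentially many evaluations, and reach it within $\varepsilon$ using $O(n/\varepsilon^2)$ evaluations on $n$ regions.

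The two curves differ. Unlimited search has a better guarantee than the unmasked image exactly when $\gamma<2/3$, whereas subexponential search does so exactly when $\gamma<0.6056\ldots$. For $\gamma$ below $0.453\ldots$, linearly many evaluations approach at least $27/28$ of the unlimited ratio.

## 1 Introduction

Visual attribution asks which regions of an image support a model's output. Search-based methods answer with an ordering of the regions. One measure of its quality is the highest response reached while the regions are inserted in that order. This measure matters most when some regions mislead the model, so that a masked image scores higher than the full one.

PhaseWin [1], like LIMA and VPS before it, searches a symmetrized score $F$ that adds a sufficiency term to a necessity term. Its prefix-maximum guarantee assumes a partition structure for $F$ and a two-sided alignment between $F$ and the response $G$. To motivate alignment, Gu et al. exhibit a nonnegative submodular $G$, the cut function of a path, for which $F\equiv0$ and an unfavorable order recovers only a $1/(n-1)$ fraction of the optimum [1, Proposition 1].

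This leaves two questions. The first concerns information. The example defeats every deterministic search, since the path can be laid along the output order, but it does not defeat a randomized search. How much does $F$ actually reveal about where $G$ is large? The second concerns cost. Can that information be extracted with the linear evaluation budget that PhaseWin aims for?

We study both questions on the class from which the example is drawn: normalized nonnegative submodular responses. Let $\gamma$ be a lower bound on the fraction of the optimum that the full image attains. Our contributions are as follows.

- **The exact value of the score.** We find the optimal randomized ratio with unlimited evaluations for every $\gamma$. It equals $4/9$ at $\gamma=0$, so alignment is unnecessary on this class. The best earlier guarantee we know for the whole class is $1/3$, implicit in [2].
- **Optimal search at linear cost.** For $\gamma\ge0.453\ldots$, one batch of $O(n/\varepsilon^2)$ evaluations comes within $\varepsilon$ of every subexponential algorithm. For all $\gamma$, an adaptive method achieves $3/7+3\gamma/14-\varepsilon$ with $O(n/\varepsilon^4)$ evaluations.
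- **An exponential lower bound.** For $0.517\ldots<\gamma<2/3$, the score contains useful information that takes exponentially many evaluations to extract. We determine the resulting loss exactly.

## 2 Related Work

### 2.1 Symmetrized Scores in Attribution

Up to a constant, $F$ is twice the odd part of $G$ under complementation. Gu et al. [1] show that it is submodular only when it is modular, so submodular maximization algorithms cannot simply be run on it. Their positive results do not assume that $G$ is submodular, and their hypotheses are incomparable with ours. Shapley values also depend only on the odd part [3]. Our impossibility result for unlimited evaluations therefore covers every ordering computed from Shapley values alone.

### 2.2 Unconstrained Submodular Maximization

With access to $G$ itself, ratio $1/2$ is attainable in linear time [4] and is optimal for subexponentially many queries [2]. Work on few query rounds [5, 6] also assumes access to $G$. The nonadaptive $(1/3-o(1))$-approximation of Feige, Mirrokni and Vondrák [2] needs only expected marginals at a uniformly random set, and so can be run from $F$.

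Our lower bounds use the hidden-set method of [2] and a smoothing modeled on Vondrák's [7]. Unlike in those works, only the odd part has to be hidden.

### 2.3 Bias-Based Algorithms for Directed Cuts

If $G$ is a directed cut function, then $F$ is modular and records each vertex's out-degree minus its in-degree. The constant $4/9$ is known in this special case. It is the small-space streaming threshold of Chou, Golovnev and Velusamy [8], and it is attained by following the sign of each bias with probability $2/3$ [9, 10].

We borrow this rounding, and the hard instance for our Theorem 1 is a cut instance in the same spirit. For a general submodular response, $F$ has higher-order interactions and a region has no single bias. We replace the bias signs by an equilibrium of a skew-symmetric game.

## 3 Method

### 3.1 Problem Setup

Let $|U|=n$ and $\bar X=U\setminus X$. Throughout, $G:2^U\to\mathbb R_{\ge0}$ is submodular, $G(\varnothing)=0$, and $\mathrm{OPT}=\max_XG(X)>0$. For $\gamma\in[0,1]$, the class $\mathcal G_\gamma$ consists of those $G$ with $G(U)\ge\gamma\,\mathrm{OPT}$. Put
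$$F(X)=G(X)+G(U)-G(\bar X),\qquad D(X)=G(X)-G(\bar X)=F(X)-\tfrac12F(U).$$

An *$F$-algorithm* is a randomized procedure that evaluates $F$ and outputs an ordering $\pi$ of $U$. As in [1], its value is the prefix maximum
$$M_G(\pi)=\max_{0\le t\le n}G(\{\pi_1,\dots,\pi_t\}).$$
It has ratio $\rho$ on $\mathcal G_\gamma$ if $\mathbb E M_G(\pi)\ge\rho\,\mathrm{OPT}$ for all $n$ and all $G\in\mathcal G_\gamma$. The algorithm may depend on $\gamma$.

Let $\rho_{\rm lin}(\gamma)\le\rho_{\rm sub}(\gamma)\le\rho_\infty(\gamma)$ be the suprema of the ratios attainable with $O(n)$, $2^{o(n)}$ and unlimited evaluations. All three are at least $\gamma$, because $U$ is a prefix. Our bounds are expressed through
$$\ell_p(\gamma)=2p(1-p)+p(2p-1)\gamma=\gamma p+2(1-\gamma)p(1-p).$$
Let $p^*=0.76803\ldots$ be the root of $2(1-p)e^p=1$ in $(0,1)$, and set
$$\gamma_1=\frac{6-2\sqrt2}{7}\approx0.4531,\quad \gamma_2=\frac{4p^*-2}{4p^*-1}\approx0.5174,\quad \gamma_3=\frac{2p^*}{1+2p^*}\approx0.6057 .$$

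### 3.2 Randomized Search with the Symmetrized Score

For $z\in[0,1]^U$, let $R(z)$ contain each $e$ independently with probability $z_e$. Define
$$d_e(S)=\tfrac12\bigl[F(S\cup\{e\})-F(S\setminus\{e\})\bigr].$$
Computing the vector $d(S)$ takes $n+1$ evaluations.

**Algorithm 1: Equilibrium ordering.**

1. Form the payoff matrix
$$P(X,Y)=D(X)-D(Y)+D(X\setminus Y)-D(Y\setminus X).$$
2. Find a distribution $\mu$ with $\mathbb E_{X\sim\mu}P(X,Y)\ge0$ for all $Y\subseteq U$. It exists by the minimax theorem, since $P(X,Y)=-P(Y,X)$.
3. Draw $X\sim\mu$. Give each region an independent key, uniform on $[0,1]$ for regions in $X$ and on $[0,2]$ for the others. Sort by increasing key.

This algorithm takes exponential time. The next two use linearly many evaluations.

**Algorithm 2: One-batch search**, with parameters $p\in[1/\sqrt2,p^*]$ and $\varepsilon\in(0,1)$.

1. Let $\alpha=2p(1-p)$. On $[1-p,p]$ define
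$$w_0(t)=\frac{1-p}{\min(t,1-t)},\qquad w=(1-\kappa)w_0+\kappa,$$
where $\kappa\in[0,1]$ is chosen so that $\int w=\alpha$ (Lemma 3).
2. Let $\hat\phi$ be the average of $N=\lceil64/\varepsilon^2\rceil$ independent copies of $\alpha\,d(R(t\mathbf 1))$, where $t$ has density $w/\alpha$.
3. Set $y_e=p$ if $\hat\phi_e\ge0$, and $y_e=p-\alpha$ otherwise. Output an ordering that starts with $R(y)$.

**Algorithm 3: Adaptive search**, with parameter $\varepsilon\in(0,1)$. Write
$$z_t(x)=tx+(1-t)(\mathbf 1-x),\qquad \nu(t)=\tfrac13\max(t,1-t)^{-3}.$$

1. Let $\beta=\varepsilon/8$, $N=\lceil\beta^{-4}\rceil$ and $x^1=\frac12\mathbf 1$.
2. For $j=1,\dots,N$, draw $t\in[\beta,1-\beta]$ with density proportional to $\nu$, and let $\hat v^j=d(R(z_t(x^j)))$. With the convention $0/0=0$, let $x_e^{j+1}$ be the projection onto $[0,1]$ of
$$x_e^j+\hat v_e^j\Big/\sqrt{2\textstyle\sum_{i\le j}(\hat v_e^i)^2}.$$
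3. Draw $j\in\{1,\dots,N\}$ uniformly, and $t\in[\frac12,1]$ with density $\frac37t^{-4}$. Output an ordering that starts with $R(z_t(x^j))$.

Step 2 is the coordinatewise adaptive gradient method of [11, 12]. Averaging gradients along a segment follows the idea of non-oblivious local search [13].

### 3.3 Theoretical Guarantees

**Unlimited evaluations.** Our first result measures the information in the score.

**Theorem 1 (Exact price of symmetrization).** *For every $\gamma\in[0,1]$,*
$$\rho_\infty(\gamma)=\max_{2/3\le p\le1}\ell_p(\gamma)=\begin{cases}(4+2\gamma)/9,&0\le\gamma\le2/5,\\[2pt] \dfrac{(2-\gamma)^2}{8(1-\gamma)},&2/5\le\gamma\le2/3,\\[6pt] \gamma,&2/3\le\gamma\le1.\end{cases}$$
*Algorithm 1 attains this ratio without knowing $\gamma$.*

**Evaluation complexity.** The next two theorems give matching bounds for $\gamma\ge\gamma_2$.

**Theorem 2 (One-batch guarantee).** *For $p\in[1/\sqrt2,p^*]$ and $G\in\mathcal G_0$, Algorithm 2 makes $O(n/\varepsilon^2)$ nonadaptive evaluations and satisfies*
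$$\mathbb EM_G(\pi)\ge\bigl(2p(1-p)-\varepsilon\bigr)\mathrm{OPT}+p(2p-1)G(U).$$

**Theorem 3 (Exponential lower bound).** *For every $\gamma\in[\gamma_2,1]$ and $\varepsilon>0$ there is $c>0$ such that the following holds for all large $n$. For every $F$-algorithm making at most $e^{cn}$ evaluations, some $G\in\mathcal G_\gamma$ on $n$ regions has*
$$\mathbb EM_G(\pi)\le\bigl(\max\{\ell_{p^*}(\gamma),\gamma\}+\varepsilon\bigr)\mathrm{OPT}.$$

For small $\gamma$, Algorithm 3 has the stronger guarantee.

**Theorem 4 (Adaptive guarantee).** *For $G\in\mathcal G_0$, Algorithm 3 makes $O(n/\varepsilon^4)$ evaluations and satisfies*
$$\mathbb EM_G(\pi)\ge(\tfrac37-\varepsilon)\mathrm{OPT}+\tfrac3{14}G(U).$$

**Corollary 1 (Optimal efficient ratio).** *For $\gamma\ge\gamma_1$,*
$$\rho_{\rm lin}(\gamma)=\rho_{\rm sub}(\gamma)=\begin{cases}\dfrac{(2-\gamma)^2}{8(1-\gamma)},&\gamma_1\le\gamma\le\gamma_2,\\[6pt] \ell_{p^*}(\gamma),&\gamma_2\le\gamma\le\gamma_3,\\[2pt] \gamma,&\gamma_3\le\gamma\le1.\end{cases}$$
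*This is strictly below $\rho_\infty(\gamma)$ for $\gamma_2<\gamma<2/3$. For $\gamma<\gamma_1$, we have $\rho_{\rm lin}(\gamma)\ge\frac{27}{28}\rho_\infty(\gamma)$.*

*Remark.* A pipeline that computes $F$ from two forward passes could retain both values of $G$. Our impossibility results concern searches whose decisions use only $F$, such as PhaseWin as specified in [1, Algorithm 1]. At $\gamma=0$, no such search exceeds $4/9$ at any cost, while linear-time search on $G$ reaches $1/2$ [4].

All proofs are in the appendices.

## 4 Numerical Comparison

The table evaluates the proved bounds. We report no experiments.

| $\gamma$ | Unlimited evaluations | Linearly many evaluations |
|---|---|---|
| 0 | 0.4444 | at least 0.4285 |
| 0.20 | 0.4889 | at least 0.4727 |
| 0.40 | 0.5333 | at least 0.5313 |
| 0.50 | 0.5625 | 0.5625 (optimal) |
| 0.60 | 0.6125 | 0.6033 (optimal) |
| 0.65 | 0.6509 | 0.6500 (optimal) |

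## 5 Conclusion

On normalized nonnegative submodular responses, the sufficiency–necessity score supports a constant prefix-maximum guarantee without alignment, and the best constant is $4/9$. When the full image attains at least a $\gamma_1$ fraction of the optimum, linear search matches subexponential search up to an arbitrarily small loss, though it can fall short of exhaustive search. The exact efficient ratio for $\gamma<\gamma_1$ remains open. Real responses need not be submodular [1]. Our guarantees do not cover such responses, while our impossibility results extend to every larger class.

## Appendix A: Submodularity and Random Sets

Fix a maximizer $O$ of $G$, and let $o=\mathbf 1_O$. Write
$$\Delta_e(S)=G(S\cup\{e\})-G(S\setminus\{e\}),\qquad g(z)=\mathbb EG(R(z)).$$
The derivative $\partial_eg(z)=\mathbb E\Delta_e(R(z))$ is nonincreasing in $z$. Hence $g$ is concave along nonnegative directions, which gives
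$$g(z\wedge o)\le g(z)-\sum_{e\notin O}z_e\,\partial_eg(z),\qquad g(z\vee o)\le g(z)+\sum_{e\in O}(1-z_e)\,\partial_eg(z).\tag{1}$$
Since $d_e(S)=\frac12[\Delta_e(S)+\Delta_e(\bar S)]$, we also have
$$\mathbb E\,d(R(z))=\tfrac12\bigl[\nabla g(z)+\nabla g(\mathbf 1-z)\bigr].\tag{2}$$

The first lemma is the standard comparison between the multilinear and Lovász extensions [7].

**Lemma 1 (Chain bound).** *Let $H$ be submodular, and let $z=\sum_j\lambda_j\mathbf 1_{C_j}$ be a convex combination over a chain of sets. Then $\mathbb EH(R(z))\ge\sum_j\lambda_jH(C_j)$.*

*Proof.* Order the elements so that every $C_j$ is a prefix, and let $u_e$ be the marginal of $e$ over its predecessors. Submodularity gives $H(S)\ge H(\varnothing)+\sum_{e\in S}u_e$, with equality on prefixes. Take expectations. ∎

The coupling in the next lemma is in the spirit of the Goemans–Vondrák boosting lemma, as used in [14].

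**Lemma 2 (Total fluctuation).** *For $\beta\in(0,\frac12]$ there are $\sigma_e\ge0$ with $\sum_e\sigma_e\le4\,\mathrm{OPT}/\beta$ such that $\mathbb E\,d_e(R(z))^2\le\sigma_e^2$ for all $z\in[\beta,1-\beta]^U$.*

*Proof.* Let $T,T'$ be independent copies of $R(\frac\beta2\mathbf 1)$, coupled so that $T\cup T'\subseteq R(z)$. By submodularity,
$$\bigl(\Delta_e(R(z))_+\bigr)^2\le\Delta_e(T)_+\,\Delta_e(T')_+ .$$
So the $L^2$ norm of $\Delta_e(R(z))_+$ is at most $\sigma_e^+:=\mathbb E\Delta_e(T)_+$.

Remove from $T$, one at a time, the elements with $\Delta_e(T)>0$. Each removal lowers $G$ by at least $\Delta_e(T)$, so $\sum_{e\in T}\Delta_e(T)_+\le\mathrm{OPT}$. Since $\Delta_e(T)$ is independent of the event $e\in T$, taking expectations gives $\frac\beta2\sum_e\sigma_e^+\le\mathrm{OPT}$.

The same argument for the nonnegative submodular function $S\mapsto G(\bar S)$ gives bounds $\sigma_e^-$ for the negative parts. Then $\sigma_e=\sigma_e^++\sigma_e^-$ bounds the $L^2$ norms of both $\Delta_e(R(z))$ and $\Delta_e(\overline{R(z)})$, and hence of their average. ∎

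## Appendix B: Proofs of the Main Theorems

### B.1 Proof of Theorem 1

For $\gamma<1$, the quadratic $p\mapsto\ell_p(\gamma)$ is strictly concave, with maximizer
$$p_\gamma=\frac{2-\gamma}{4(1-\gamma)}.$$
This gives the piecewise formula for the maximum. The case $\gamma=1$ is trivial.

**The guarantee.** Fix $p\in[\frac23,1]$, and put $r=p/2$ and $s=1-p\le r$. The regions with key at most $p$ form a prefix $S_p$. Given $X$, this prefix contains regions independently, with probability $2r$ on $X$ and $r$ elsewhere.

Apply Lemma 1 inside $O$ to the chain $\varnothing\subseteq X\cap O\subseteq O$, and then inside $\bar O$ to the chain $\varnothing\subseteq X\setminus O\subseteq\bar O$. Use the weights $(s,r,r)$ both times. This gives
$$\mathbb E[G(S_p)\mid X]\ge rs\,\Sigma+r^2\bigl(\Pi+G(X)+G(U)\bigr),\tag{3}$$
where
$$\Sigma=G(O)+G(\bar O)+G(X\cap O)+G(X\setminus O),\qquad \Pi=G(X\cup O)+G(X\cup\bar O).$$

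A set can be replaced by its complement at the cost of a $D$ term. Doing so and applying submodularity,
$$\begin{aligned}
G(O)+G(\bar O)&=2G(O)-D(O),\\
G(X\cap O)+G(X\cup\bar O)&=G(X\cap O)+G(O\setminus X)-D(O\setminus X)\\&\ge G(O)-D(O\setminus X),\\
G(X\setminus O)+G(X\cup O)&=D(X\setminus O)+G(\bar X\cup O)+G(X\cup O)\\&\ge D(X\setminus O)+G(O)+G(U).
\end{aligned}$$
Adding these,
$$\Sigma+\Pi\ge4G(O)+G(U)+P(X,O)-D(X).$$
We also have $\Pi\ge G(X)+G(U)$ and $G(X)\ge D(X)$. Write $r^2\Pi=rs\Pi+r(r-s)\Pi$ in (3) to obtain
$$\mathbb E[G(S_p)\mid X]\ge4rs\,G(O)+2r^2G(U)+rs\,P(X,O)+2r(r-s)D(X).$$

The choice of $\mu$ gives $\mathbb EP(X,O)\ge0$. Since $P(X,U)=2D(X)-2G(U)$, it also gives $\mathbb ED(X)\ge G(U)$. Therefore
$$\mathbb EM_G(\pi)\ge4rs\,\mathrm{OPT}+(4r^2-2rs)G(U)=2p(1-p)\mathrm{OPT}+p(2p-1)G(U).$$
This is at least $\ell_p(\gamma)\mathrm{OPT}$ for every $p\in[\frac23,1]$.

**Optimality.** Fix a small $\eta>0$ and let $n$ be even. Split $U$ into halves $V_1,V_2$, and choose uniformly random $B_i\subset V_i$ of size $\lfloor\eta n/2\rfloor$. For a set $S$, let $x_i,a_i,b_i$ be the fractions of $V_i$, $V_i\setminus B_i$ and $B_i$ that lie in $S$. Put
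$$K(a,b)=a(1-b)+b(1-a),\qquad\lambda_2=\tfrac16(2-5\gamma)_+,\qquad\lambda_1=1-\gamma-2\lambda_2,$$
and define
$$G(S)=\gamma x_1+\lambda_2x_1(1-x_2)+\lambda_1K(a_1,b_1)+\lambda_2K(a_2,b_2).$$

This is a nonnegative combination of a modular function and cut functions. It satisfies $G(\varnothing)=0$, $0\le G\le1$ and $G(U)=\gamma$, so $G\in\mathcal G_\gamma$. The set $(V_1\setminus B_1)\cup B_2$ shows that $\mathrm{OPT}\ge(1-\eta)^2$.

The $K$ terms cancel in $F$, so the output of any $F$-algorithm is independent of $B_1$ and $B_2$. By Hoeffding's inequality for sampling without replacement, with probability $1-o(1)$ every prefix has $|b_i-x_i|\le\eta$, and hence $|a_i-x_i|\le\eta$. On that event $M_G\le\max H+2\eta$, where
$$H(x_1,x_2)=\gamma x_1+\lambda_2x_1(1-x_2)+2\lambda_1x_1(1-x_1)+2\lambda_2x_2(1-x_2).$$

If $\gamma\le\frac25$, then $\lambda_1=\lambda_2+\frac32\gamma\ge\lambda_2$. So $H$ is concave and stationary at $(\frac23,\frac13)$, where its value is $(4+2\gamma)/9$. If $\gamma\ge\frac25$, then $H=\ell_{x_1}(\gamma)$, whose maximum over $[0,1]$ is attained in $[\frac23,1]$.

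Some fixed choice of $B_1,B_2$ gives an expected value no larger than the average. Let $n\to\infty$ and then $\eta\to0$. ∎

### B.2 Proof of Theorem 2

**Lemma 3 (Admissible weight).** *For $p\in[1/\sqrt2,p^*]$, the weight $w$ in Algorithm 2 exists, is symmetric about $\frac12$, and satisfies $0<w_0\le w\le1$. Moreover, $W(t)=\int_{1-p}^t(1-u)w(u)\,du$ satisfies*
$$W(p)=p(1-p),\qquad 0\le W(t)\le t(1-t)w(t).$$

*Proof.* The condition $p\le p^*$ is equivalent to $\ln\frac1{2(1-p)}\le p$. Together with $p\ge1/\sqrt2$, it gives
$$\int w_0=2(1-p)\ln\frac1{2(1-p)}\le\alpha\le2p-1=\int_{1-p}^p1 .$$
So $\kappa$ exists. Symmetry and the bounds on $w$ are immediate, and symmetry gives $W(p)=\alpha/2$.

For $u\ge\frac12$ we have $(1-u)w(u)\ge1-p$. Thus, for $t\ge\frac12$,
$$W(t)\le p(1-p)-(1-p)(p-t)=(1-p)t\le t(1-t)w(t).$$

For $t\le\frac12$, the inequality is linear in the weight, so it suffices to check $w_0$ and the constant $1$. For $w_0$ it reads $\ln\frac t{1-p}\le p$. For the constant it reads $p^2\le1-t^2$. Both hold. ∎

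Let $h(t)=g(t\mathbf 1)$ and $\phi=\int w(t)\nabla g(t\mathbf 1)\,dt$, and write $\phi(S)=\sum_{e\in S}\phi_e$.

**Step 1: rounding.** Let $X=\{e:\hat\phi_e\ge0\}$ and $q(t)=g(p\mathbf 1_X+t\mathbf 1_{\bar X})$. The derivative $q'$ is nonincreasing, and $q'(t)\le\sum_{e\notin X}\partial_eg(t\mathbf 1)$ for $t\le p$.

Extend $w$ by zero to $[0,p]$. Among weights on $[0,p]$ with values in $[0,1]$ and mass $\alpha$, the indicator of $[p-\alpha,p]$ minimizes the integral of a nonincreasing function. Hence
$$h(p)-g(y)=\int_{p-\alpha}^pq'\le\int wq'\le\phi(\bar X).\tag{4}$$

**Step 2: comparison with the optimum.** Put
$$\xi(t)=\sum_{e\notin O}\partial_eg(t\mathbf 1),\qquad \Gamma=G(O)-G(U),\qquad v(t)=\frac{h(t)-tG(U)}{t(1-t)}.$$
At $z=t\mathbf 1$, concavity bounds the left sides in (1) from below. This gives
$$tG(O)\le h-t\xi,\qquad(1-t)G(O)+tG(U)\le h+(1-t)(h'-\xi).$$
In terms of $v$, these inequalities are
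$$\xi+\Gamma\le(1-t)v,\qquad \xi+\Gamma\le(1-t)v+t(1-t)v'.$$

Take their convex combination with weight $W/(t(1-t)w)$ on the second, as Lemma 3 permits. Multiplying by $w$ gives $w(\xi+\Gamma)\le(Wv)'$. Integrating over $[1-p,p]$,
$$\phi(\bar O)+\alpha\Gamma\le W(p)v(p)=h(p)-pG(U).\tag{5}$$

**Step 3: sampling.** By (2) and the symmetry of $w$, we have $\mathbb E\hat\phi=\phi$. The choice of $X$ gives $\hat\phi(\bar X)\le\hat\phi(\bar O)$, so
$$\phi(\bar X)\le\phi(\bar O)+\|\hat\phi-\phi\|_1 .$$
Lemma 2 with $\beta=1-p$ yields
$$\mathbb E\|\hat\phi-\phi\|_1\le\frac{4\alpha\,\mathrm{OPT}}{(1-p)\sqrt N}\le\varepsilon\,\mathrm{OPT}.$$
Combining this with (4) and (5),
$$\mathbb EM_G(\pi)\ge\mathbb Eg(y)\ge(\alpha-\varepsilon)\mathrm{OPT}+(p-\alpha)G(U).$$
Finally, $p-\alpha=p(2p-1)$. ∎

### B.3 Proof of Theorem 3

The instance in B.1 hides its optimum in a cut term, which cancels from $F$ everywhere. We now build a harder term whose dependence on the hidden set cancels on all sets that an efficient algorithm is likely to query.

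Call a continuous function on $[0,1]^2$ *DR* if its three second derivatives are nonpositive as distributions on the open square. By mollification, its increments in nonnegative directions are then nonincreasing in the base point. So it is concave in each coordinate, and composing it with two nonnegative additive set functions gives a submodular function.

**Step 1: the profile.** For $\tau\in[p^*,1]$, let $m(a)=\min(1-a,\tau)$ and
$$\psi(t)=\begin{cases}2/\tau,&0\le t\le\frac12,\\[2pt] \dfrac2\tau\cdot\dfrac{(\tau-t)_+}{1-t},&\frac12<t<1.\end{cases}$$
Define
$$\Psi(b)=\int_0^b\psi,\qquad k(a,b)=a-b+m(a)\Psi(b).$$
The functions $m$ and $\Psi$ are nonnegative and concave, $m$ is nonincreasing, and $0\le\psi\le3$. Thus $k$ is DR.

Checking the ranges $t<1-\tau$ and $1-\tau<t<\frac12$ separately shows that
$$m(t)\psi(t)+m(1-t)\psi(1-t)=2\quad\text{for almost every }t.\tag{6}$$

At the corners,
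$$k(0,0)=k(1,1)=0,\qquad k(1,0)=1,\qquad k(0,1)=\tau\Psi(1)-1\ge0 .$$
Since $0\le m(a)\psi(b)\le2$, the function $k$ is $1$-Lipschitz in $b$.

We also have $k\le1$. For fixed $b$, the maximum over $a$ occurs at $a=1$ or $a=1-\tau$. The first value is $1-b$. The second is at most $1$ because $\tau\Psi(b)\le2\min(b,\tau)\le b+\tau$.

**Step 2: the diagonal.** Let $\rho=\max\{\ell_{p^*}(\gamma),\gamma\}$. We choose $\tau$ so that
$$\gamma t+(1-\gamma)k(t,t)\le\rho\quad\text{for all }t\in[0,1].\tag{7}$$
The function $k_0(t)=k(t,t)$ is concave. For $\frac12\le t\le\tau$ with $t<1$,
$$\Psi(t)=\frac2\tau\bigl[t+(1-\tau)\ln(2(1-t))\bigr].$$
Hence $\Psi(p^*)=2p^*$ for every $\tau$, and
$$k_0(p^*)=2p^*(1-p^*),\qquad -k_0'(p^*)=2p^*-2+2p^*/\tau .$$
As $\tau$ varies, $-k_0'(p^*)$ ranges over $[4p^*-2,\,2p^*]$.

If $\gamma\in[\gamma_2,\gamma_3]$, then $\gamma/(1-\gamma)$ lies in this range. Choose $\tau$ with $-k_0'(p^*)=\gamma/(1-\gamma)$. The left side of (7) is then concave and stationary at $p^*$, where it equals $\ell_{p^*}(\gamma)$.

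If $\gamma\ge\gamma_3$, take $\tau=p^*$. The tangent at $p^*$ gives $k_0(t)\le2p^*(1-t)$. Since $2p^*(1-\gamma)\le\gamma$, the left side of (7) is at most $\gamma$.

**Step 3: exact cancellation near the diagonal.** Define
$$A_1(a)=a+\int_0^am'\Psi,\qquad A_2(b)=\int_0^b(m\psi-1),\qquad\bar k(a,b)=A_1(a)+A_2(b).$$
Both integrands are nonincreasing, so $\bar k$ is DR. By (6), $A_2(1-b)=A_2(b)$. Integration by parts gives
$$\Lambda:=k-\bar k=\int_b^a\bigl(m(t)-m(a)\bigr)\psi(t)\,dt .$$
Its derivatives are
$$\partial_a\Lambda=-m'(a)\int_b^a\psi,\qquad \partial_b\Lambda=(m(a)-m(b))\psi(b).$$
With $u=a-b$, it follows that $0\le\Lambda\le\frac32u^2$, and that $|\partial_a\Lambda|,|\partial_b\Lambda|\le3|u|$ almost everywhere.

Fix a small $\eta>0$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$\chi(u)=\zeta\bigl(L^{-1}\ln(\eta/|u|)\bigr),\qquad\chi(0)=0,\qquad\delta=\eta e^{-L}.$$
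Then $\chi=0$ for $|u|\le\delta$ and $\chi=1$ for $|u|\ge\eta$. Choose $L$ large enough that $|u\chi'|\le\eta$ and $|u^2\chi''|\le\eta$. Set
$$\hat k=\bar k+\chi(a-b)\,\Lambda+4\eta(a+b)(2-a-b).$$

For $i,j\in\{a,b\}$, the Leibniz rule gives
$$\partial_{ij}\hat k=(1-\chi)\partial_{ij}\bar k+\chi\,\partial_{ij}k+\bigl[\partial_i\chi\,\partial_j\Lambda+\partial_j\chi\,\partial_i\Lambda+\Lambda\,\partial_{ij}\chi\bigr]-8\eta .$$
The bracket is at most $3\eta+3\eta+\frac32\eta$, so $\hat k$ is DR.

Its corner values are $\hat k(0,0)=\hat k(1,1)=0$, $\hat k(1,0)=1+4\eta$ and $\hat k(0,1)\ge0$. Coordinatewise concavity therefore gives $\hat k\ge0$. Since $\Lambda\ge0$, we also have $\hat k\le k+4\eta\le1+4\eta$.

**Step 4: the hidden set.** Choose $B\subset U$ uniformly among sets of size $\lfloor\eta n\rfloor$. With $a=|S|/n$ and $b=|S\cap B|/|B|$, let
$$G_B(S)=\gamma a+\frac{1-\gamma}{1+4\eta}\,\hat k(a,b).$$
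This function is submodular, takes values in $[0,1]$, and has $G_B(\varnothing)=0$ and $G_B(U)=\gamma$. So $G_B\in\mathcal G_\gamma$. Concavity in $a$ gives $\mathrm{OPT}\ge G_B(U\setminus B)\ge1-\eta$.

Call $S$ *balanced* if $|a-b|\le\delta$. Its complement is then balanced too, so $\chi$ vanishes at both sets. The terms $A_2(b)$ and $(a+b)(2-a-b)$ are invariant under complementation. Thus, on balanced sets,
$$F(S)=2\gamma a+\frac{1-\gamma}{1+4\eta}\bigl(A_1(a)-A_1(1-a)\bigr),\tag{8}$$
which does not depend on $B$. By (7) and the Lipschitz bound, balanced sets also satisfy $G_B(S)\le\rho+5\eta$.

Let the algorithm make at most $Q$ evaluations, and fix its random choices. Run it with the answers (8), stopping with an arbitrary ordering if it does not return one within $Q$ queries. This determines at most $Q+n+1$ queries and prefixes, none depending on $B$.

By Hoeffding's inequality, all of these sets are balanced except with probability at most
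$$2(Q+n+1)e^{-2\delta^2|B|}.$$
When they are all balanced, the run on $G_B$ is identical to this one. For $c=\delta^2\eta$, $Q\le e^{cn}$ and large $n$, the exceptional probability is at most $\eta$.

Averaging over the random choices, some $B$ has
$$\mathbb EM_{G_B}(\pi)\le\rho+6\eta\le\frac{\rho+6\eta}{1-\eta}\,\mathrm{OPT}.$$
Taking $\eta$ small in terms of $\varepsilon$ completes the proof. ∎

### B.4 Proof of Theorem 4

Fix $x\in[0,1]^U$, and write $z_t=z_t(x)$ and $f(t)=g(z_t)$. Add the two inequalities in (1). Since $x-z_t=(1-t)\,dz_t/dt$,
$$g(z_t\wedge o)+g(z_t\vee o)\le2f(t)+(1-t)f'(t)+\langle\nabla g(z_t),o-x\rangle.\tag{9}$$

For every set $S$, submodularity gives
$$G(S\cap O)+G(\bar S\cap O)\ge G(O),\qquad G(S\cup O)+G(\bar S\cup O)\ge G(O)+G(U).$$
As $z_{1-t}=\mathbf 1-z_t$, the left sides of (9) at $t$ and $1-t$ sum to at least $2\,\mathrm{OPT}+G(U)$.

The function $\nu$ is a continuous symmetric probability density on $[0,1]$, bounded by $3$. Its mass $Z$ on $I=[\beta,1-\beta]$ therefore lies in $[1-6\beta,1]$. Moreover, $3\nu-(1-t)\nu'$ equals $0$ for $t<\frac12$ and $t^{-4}$ for $t>\frac12$. Integration by parts and $0\le f\le\mathrm{OPT}$ give
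$$\int_I\nu\,\bigl(2f+(1-t)f'\bigr)\le3\beta\,\mathrm{OPT}+\int_{1/2}^1t^{-4}f .$$
Let $v(x)=\int_I\nu(t)\nabla g(z_t)\,dt$. Integrating (9) against $\nu$ over $I$ yields
$$\mathrm{OPT}+\tfrac12G(U)\le\int_{1/2}^1t^{-4}g(z_t(x))\,dt+\langle v(x),o-x\rangle+12\beta\,\mathrm{OPT}.\tag{10}$$

It remains to bound the inner product along the iterates. By (2), the conditional mean of $\hat v^j$ given the past is $v(x^j)/Z$.

Fix a coordinate $e$, and put $S_j=\sum_{i\le j}(\hat v_e^i)^2$ and $\eta_j=(2S_j)^{-1/2}$. Rounds with $S_j=0$ contribute nothing and are omitted. Projection is nonexpansive, so
$$\hat v_e^j(o_e-x_e^j)\le\frac{(o_e-x_e^j)^2-(o_e-x_e^{j+1})^2}{2\eta_j}+\frac{\eta_j}2(\hat v_e^j)^2 .$$
The step sizes are nonincreasing, and $\sum_j(\hat v_e^j)^2/\sqrt{S_j}\le2\sqrt{S_N}$. Hence the sum over $j$ is at most $\sqrt{2S_N}$.

Every sampled point $z_t(x^j)$ lies in $[\beta,1-\beta]^U$. Lemma 2 and Jensen's inequality therefore give
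$$\frac1N\,\mathbb E\sum_j\langle v(x^j),o-x^j\rangle\le\sqrt{\frac2N}\sum_e\sigma_e\le6\beta\,\mathrm{OPT}.$$
Average (10) over the iterates and multiply by $\frac37$. The integral term becomes the expected response of the output prefix. The total error is at most $\frac37\cdot18\beta\,\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$. ∎

### B.5 Proof of Corollary 1

The maximizer $p_\gamma$ increases with $\gamma$. At $\gamma=\frac25,\gamma_1,\gamma_2,\frac23$ it equals $\frac23,\frac1{\sqrt2},p^*,1$, respectively.

On $[\gamma_1,\gamma_2]$, Theorem 2 with $p=p_\gamma$ matches Theorem 1. On $[\gamma_2,1]$, the better of Theorem 2 with $p=p^*$ and the trivial ratio $\gamma$ matches Theorem 3. These two lower bounds cross at $\gamma_3$.

For $\gamma_2<\gamma<\frac23$ we have $p^*<p_\gamma<1$. Strict concavity then gives
$$\rho_\infty(\gamma)>\max\{\ell_{p^*}(\gamma),\ell_1(\gamma)\}=\rho_{\rm sub}(\gamma).$$

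For $\gamma\le\frac25$, Theorem 4 gives $\rho_{\rm lin}(\gamma)\ge(6+3\gamma)/14=\frac{27}{28}\rho_\infty(\gamma)$. For $\frac25\le\gamma<\gamma_1$, use Theorem 2 with $p=1/\sqrt2$. Its loss is
$$\rho_\infty(\gamma)-\ell_{1/\sqrt2}(\gamma)=2(1-\gamma)\bigl(p_\gamma-1/\sqrt2\bigr)^2<0.002<\rho_\infty(\gamma)/28 .\qquad∎$$
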